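# The Optimal Memory–Communication Tradeoff in Distributed Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to factors logarithmic in the number of machines, how memory trades against communication in high-dimensional distributed stochastic convex optimization. Suppose that $n$ examples arrive in parallel streams at $m$ machines, with $n\gg m^4$, and that each machine has memory for $S\le n/m$ examples. For Lipschitz losses and vector-sized messages, about $\min\{m,\sqrt{n/S}\}$ rounds are necessary and sufficient for the optimal statistical rate. We give the corresponding curve for every smoothness parameter. The lower bound is unconditional: memory and messages are arbitrary bit strings, local computation is unrestricted, and a message may contain entire examples. On the hard instances, no summary of the data is much more useful than raw examples occupying the same space.

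## 1 Introduction

We study the problem

$$\min_{w\in\Omega}\ \phi(w):=\mathbb E_\xi[\ell(w,\xi)],\qquad \Omega=\{w\in\mathbb R^d:\|w\|\le B\},\tag{1}$$

where $\ell(\cdot,\xi)$ is convex, $L$-Lipschitz and possibly $\beta$-smooth. With $n$ examples the optimal excess risk is of order $LB/\sqrt n$, and one machine attains it by SGD while storing $O(1)$ vectors. When the examples arrive at $m$ machines in parallel, we would like the same accuracy with little memory and few rounds of communication.

Wang, Wang and Srebro (2017) asked whether both resources can be nearly constant. For least squares, their minibatch-prox method uses about $n/(mS)$ rounds when each machine stores $S$ examples. They proved no lower bound. Cutkosky and Busa-Fekete (2018) then showed that, for $\beta,L,B$ of order one and $m<\sqrt n$, constant memory and logarithmically many rounds suffice together. Is there any regime in which memory is really needed to save communication, and if so, at what exchange rate?

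Existing lower bounds on rounds do not address this question. The multi-round bounds of Arjevani and Shamir (2015) and Lee et al. (2015) restrict the form of the updates. Woodworth et al. (2018, 2021) and Novoselov et al. (2026) limit the number of oracle queries per round. None of these bounds depends on memory. Memory lower bounds for learning and optimization (Raz, 2016; Dagan et al., 2019; Marsden et al., 2022) concern tasks for which a single machine already needs much memory, which is not the case for (1).

### Our contributions

- We prove a joint lower bound on memory and rounds for all protocols (Theorem 5). There is no oracle, span or computational assumption, and memory is counted in bits. To our knowledge this is the first such bound for (1).
- We match it with a variance-reduced method that stores raw examples (Theorem 2). With $N=n/m$ examples per machine and $R$ rounds, both bounds are governed by $R^2S+RN$.
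- We obtain the full tradeoff curve (Corollary 6 and Table 1). For Lipschitz losses, memory is essentially useless below $n/m^2$ examples. Above that level, halving the number of rounds takes four times the memory.

| Memory per machine, in examples | Rounds necessary and sufficient |
|---|---|
| $S\le n/m^2$ | $m$ |
| $n/m^2\le S\le n/m$ | $\sqrt{n/S}$ |
| all local data, $S=n/m$ | $\sqrt m$ |

*Table 1: Resources for excess risk $O(LB/\sqrt n)$ with Lipschitz convex losses, under the conditions of Corollary 6 and ignoring log-factors.*

**Notations.** An example is a string of $D$ bits. The loss is known to all machines. It is convex, $L$-Lipschitz and $\beta$-smooth on $\mathbb R^d$, where $\beta=\infty$ is allowed. We write $w_*$ for a minimizer of (1) and $\Delta(w)=\phi(w)-\phi(w_*)$. Logarithms are in base two.

A *protocol* runs for $N$ ticks. At each tick, every machine receives an independent example. It replaces its state by an arbitrary function of that state, the example and a public board. The *memory* is the length of the state. In a *round*, every machine posts a message of prescribed length, computed from its state and the board, and may update its state. Any number of rounds may follow a tick, and their times may depend on the board. The *traffic* is the total length of all messages. The output $\hat w\in\Omega$ is a function of the final board. Reading the board and using shared randomness are free.

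## 2 Accelerated distributed SVRG with a memory budget

Our method combines known ingredients: streaming SVRG (Frostig et al., 2015), the rotating leader of DSVRG (Lee et al., 2015), and momentum towards the anchor (Allen-Zhu, 2017; Lan et al., 2019). At full memory, its round count is essentially that of accelerated DSVRG.

An epoch maps $(w,z)\in\Omega^2$ to $(w^+,z^+)$ in two rounds.

1. Each machine averages $\nabla\ell(w,\xi)$ over its next $N_1$ examples and posts the result. Let $\hat g$ be the mean of these posts.
2. A leader takes $k$ unused examples, either from its stream or from its memory. Starting at $z_0=z$, it computes for $u=1,\dots,k$
$$y_u=(1-\alpha)w+\alpha z_{u-1},\qquad z_u=P_\Omega\big(z_{u-1}-\eta[\nabla\ell(y_u,\xi_u)-\nabla\ell(w,\xi_u)+\hat g]\big).$$
It posts $z^+=z_k$ and $w^+=(1-\alpha)w+\frac\alpha k\sum_u z_u$.

**Lemma 1.** *If $\alpha\le1/2$ and $\alpha\eta\beta\le1/4$, then*
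$$\mathbb E\Delta(w^+)\le(1-\alpha)\Delta(w)+\frac{\alpha}{2\eta k}\big(\|z-w_*\|^2-\mathbb E\|z^+-w_*\|^2\big)+\frac{\alpha\eta kL^2}{mN_1}.$$

The stream supplies $k\approx N/R$ examples per epoch, and memory supplies $k\approx S$. We use whichever is larger.

**Theorem 2 (Upper bound).** *Let $1\le S\le N$ and $9\lceil\log 2m\rceil\le R\le N/2$, and put $\Psi=R^2S+RN$. There is a protocol with at most $R$ rounds, messages of $O(d\log n)$ bits and memory $SD+O(d\log n)$ such that, for every distribution,*
$$\mathbb E\Delta(\hat w)=O\left(\frac{LB}{\sqrt n}+\min\left\{\frac{LB}{\sqrt\Psi},\frac{\beta B^2}{\Psi}\right\}\right).$$

## 3 A lower bound for arbitrary protocols

Consider protocols with $R\ge1$ rounds, memory $SD$ and traffic at most $VD$. Put $s=\lceil S+V+N/R\rceil$. For a sufficiently large absolute constant $C$, assume

$$D\ge(2nRs)^C,\qquad d\ge(2nRs)^C\log D.\tag{2}$$

In particular, $D=d$ is allowed, so that an example fits in one vector.

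As in oracle lower bounds (Woodworth and Srebro, 2016; Woodworth et al., 2021; Novoselov et al., 2026), we hide a chain whose links appear rarely in the examples. We must also rule out compression of the stream. For this we encrypt each link with a randomness extractor, following the bounded-storage approach to cryptography begun by Maurer (1992). The keys are split by secret sharing (Shamir, 1979).

The closest precedents are Dinur et al. (2023) and Guan et al. (2023). They show that a short summary of many long random strings helps to decrypt only a few of the associated ciphertexts. Here the summaries are rewritten repeatedly, the keys are themselves hidden in the data, and the $m$ memories together may determine every key. We therefore follow each machine's knowledge separately through the interaction.

### 3.1 Incompressible examples

For sufficiently large absolute constants $C_1\ll C_2$, set

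$$J=150s,\quad p=1/J,\quad\Lambda=2R+1,\quad g=4\lceil C_1\log 2mR\rceil,\quad T=g\Lambda,\quad q=4\lceil C_2R\log(2nRsD)\rceil.$$

Let $\mathbb F$ be the field of size $2^q$. Fix pairwise distinct elements $e_u$ and $e_{\nu,u,l}$, for $u\in[g]$, $\nu\in\{0,1\}^{q/2}$ and $l\in[3]$. A *key* is a polynomial $K$ over $\mathbb F$ of degree less than $g$. Its *shares* $K(e_1),\dots,K(e_g)$ determine it. It also defines a *seed* and a *pad*,
$$\sigma(K,\nu,u)=K(e_{\nu,u,1}),\qquad \rho(K,\nu,u)=\big(K(e_{\nu,u,2}),K(e_{\nu,u,3})\big).$$

There are $J$ *chains*. Each has its own keys $K_1,\dots,K_\Lambda$, with $K_0=0$. Each also has $T$ *slots* $(j,u)\in[\Lambda]\times[g]$, where $j$ is called the *block*.

An example is a triple $\xi=(\nu,h,c)$. Here $\nu\in\{0,1\}^{q/2}$, the array $c$ has an entry in $\mathbb F^2$ for each slot of each chain, and $h$ consists of the remaining $H\ge D/2$ bits.

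Fix a map $\mathrm{Ext}:\{0,1\}^H\times\mathbb F\to\mathbb F^2$ with the following property. If $h$ has min-entropy at least $H/4$ and $\sigma$ is independent and uniform, then $(\sigma,\mathrm{Ext}(h,\sigma))$ is within $2^{-q/4}$ of uniform in total variation. Such a map exists: for min-entropy $k$ and error $\epsilon$, there are strong extractors with seed length $\log H+2\log(1/\epsilon)+O(1)$ and output length $k-2\log(1/\epsilon)-O(1)$ (Vadhan, 2012, Chapter 6).

Given the keys, draw an example as follows. Take $\nu$ and $h$ uniformly, and make each slot *active* independently with probability $p$. Inactive entries are independent and uniform. An active slot $(j,u)$ has entry

$$c_{j,u}=\mathrm{Ext}(h,\sigma)+y,\qquad\sigma=\sigma(K_{j-1},\nu,u),\qquad y=\rho(K_{j-1},\nu,u)+(0,K_j(e_u)).\tag{3}$$

Thus an active slot gives one share of $K_j$ to anyone who has both $K_{j-1}$ and the example.

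**Lemma 3.** *Draw all keys independently and uniformly, and fix a chain. For any protocol, a list of at most $2^{q/4}$ keys computed from the final board contains that chain's $K_\Lambda$ with probability at most $1/(512T)$.*

### 3.2 From keys to convex losses

By rescaling, take $B=1$. A *node* consists of a chain, an index $j\in[\Lambda+1]$, an arbitrary key $K$, and a list of $u-1$ field elements, where $u\in[g]$. The list is empty when $j=\Lambda+1$.

For $j\le\Lambda$, the example $\xi$ has an *edge* out of this node if
$$c_{j,u}-\mathrm{Ext}(h,\sigma(K,\nu,u))-\rho(K,\nu,u)=(0,a)\quad\text{for some }a\in\mathbb F.$$
The edge leads to the node with $a$ appended to the list. If $u=g$, it leads instead to the node with index $j+1$, the key having these $g$ shares, and an empty list.

The actual keys of a chain define a *true path* of $T$ edges, from $(1,K_0,\emptyset)$ to $(\Lambda+1,K_\Lambda,\emptyset)$. An active slot supplies the corresponding true edge. An inactive slot supplies an edge out of the corresponding true node with probability $2^{-q}$.

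Put $r=(2J(T+1))^{-1/2}$ and $\tau=r/(128T)$. Assign unit vectors $U_v\in\mathbb R^d$ to the nodes, with $|\langle U_v,U_{v'}\rangle|\le r\tau$ for $v\ne v'$. There are at most $J(T+1)2^{2gq}$ nodes, so normalized random sign vectors have this property with positive probability, by (2) and Hoeffding's inequality. Let $\bar U_{\rm start}$ and $\bar U_{\rm end}$ be the averages over the chains of the first and last true vectors. The former does not depend on the keys. Define

$$\mathcal C_\xi=\{w:\langle w,U_v-U_{v'}\rangle\le\tau\text{ for every edge }v\to v'\text{ of }\xi\},$$

$$\ell(w,\xi)=-\mu\langle w,\bar U_{\rm start}\rangle+\min_{w'}\Big\{\lambda\operatorname{dist}(w',\mathcal C_\xi)+\frac\beta2\|w-w'\|^2\Big\}.\tag{4}$$

Here $0<\lambda\le L/2$ and $\mu=\lambda\,\mathbb E\sqrt k/(2T)$, where $k\sim\mathrm{Bin}(JT,p)$. For $\beta=\infty$, take $w'=w$.

**Lemma 4.** *The loss (4) is convex, $L$-Lipschitz and $\beta$-smooth. For all keys and all $w\in\Omega$,*
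$$\Delta(w)\ge\mu\Big(\frac{63}{64}r-\langle w,\bar U_{\rm end}\rangle\Big)-\frac{\lambda^2}{2\beta}-\lambda JT2^{-q}.$$

A good predictor must therefore correlate with the ends of the true paths, which Lemma 3 prevents.

**Theorem 5 (Lower bound).** *Assume (2). For all $L,B>0$ and $\beta\in(0,\infty]$, there is a convex, $L$-Lipschitz, $\beta$-smooth loss with the following property. For every protocol with $R$ rounds, memory $SD$ and traffic at most $VD$, some distribution gives*
$$\mathbb E\Delta(\hat w)\ge c\min\left\{\frac{LB}{\sqrt s\,R\log 2mR},\ \frac{\beta B^2}{sR^2\log^2 2mR}\right\},$$
*where $s=\lceil S+V+N/R\rceil$ and $c>0$ is an absolute constant.*

## 4 The memory–communication tradeoff

If $V\le S+N/R$, then $sR^2$ is of order $R^2S+RN$. Together with the classical $LB/\sqrt n$ lower bound, Theorem 5 then matches Theorem 2 up to logarithms. For statistically optimal accuracy, the relevant condition number is
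$$\kappa=\min\{n,\ \beta B\sqrt n/L\}.$$

**Corollary 6 (Optimal tradeoff).** *Let $C$ be a sufficiently large absolute constant. Suppose $n\ge2$, $D=d\ge n^C$, $N\ge Cm^3\log n$ and $C\log n\le S\le N$. Allow memory $Sd$ and messages of $Cd\log n$ bits. Let $R^*\ge1$ be the least number of rounds that suffices for $\mathbb E\Delta(\hat w)\le CLB/\sqrt n$ for every loss and distribution. Then, up to absolute constants,*
$$\frac{1}{\log^2 2m}\min\left\{\frac\kappa N,\sqrt{\frac\kappa S}\right\}\ \lesssim\ R^*\ \lesssim\ \log 2m+\min\left\{\frac\kappa N,\sqrt{\frac\kappa S}\right\}.$$

Non-smooth losses have $\kappa=n$, which gives Table 1. In general, a tradeoff arises when the condition number is well above the local sample size, and memory begins to help at $S\approx N^2/\kappa$.

## 5 Discussion and conclusion

The memory–communication tradeoff raised by Wang, Wang and Srebro is inherent for general convex losses. Its optimal form is $R^2S+RN\approx\kappa$, and storing raw examples attains it. Three points delimit this conclusion.

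First, the hard loss is specially constructed and has polynomially large dimension. We claim no lower bound for least squares or for other losses of a linear predictor.

Second, machines can use the board as additional memory, which is why $V$ appears in Theorem 5. The condition $N\ge Cm^3\log n$ makes this effect negligible. When $\beta,L,B$ are of order one, the tradeoff lies in the range $m>\sqrt n$, outside that condition. There our two theorems match if examples are longer than vectors, for instance if $D$ is of order $m^2d\log n$.

Third, the streams share a clock. If a machine may postpone drawing its examples at no cost, the leader of Section 2 can draw them on its turn and need not store them. Memory is valuable because it preserves the data that arrive before a machine is able to use them.

## Appendix A. Analysis of accelerated distributed SVRG

### A.1 Proof of Lemma 1

Write the step direction as $\nabla\phi(y_u)+\zeta_u+e$, where $e=\hat g-\nabla\phi(w)$. Then $\mathbb Ee=0$ and $\mathbb E\|e\|^2\le L^2/(mN_1)$. Put
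$$D_u=\phi(w)-\phi(y_u)-\langle\nabla\phi(y_u),w-y_u\rangle.$$
Given the past, $\zeta_u$ has mean zero. Its second moment is at most $\mathbb E_\xi\|\nabla\ell(y_u,\xi)-\nabla\ell(w,\xi)\|^2\le2\beta D_u$, because each loss is convex and smooth.

Let $v_u=(1-\alpha)w+\alpha z_u$. Smoothness, convexity, the projection inequality and Young's inequality give, in turn,

$$\begin{aligned}
\phi(v_u)&\le\phi(y_u)+\alpha\langle\nabla\phi(y_u),z_u-z_{u-1}\rangle+\tfrac{\beta\alpha^2}2\|z_u-z_{u-1}\|^2,\\
\phi(y_u)+\alpha\langle\nabla\phi(y_u),w_*-z_{u-1}\rangle&\le\alpha\phi(w_*)+(1-\alpha)(\phi(w)-D_u),\\
\langle\nabla\phi(y_u)+\zeta_u+e,z_u-w_*\rangle&\le\tfrac1{2\eta}\big(\|z_{u-1}-w_*\|^2-\|z_u-w_*\|^2-\|z_u-z_{u-1}\|^2\big),\\
-\langle\zeta_u,z_u-z_{u-1}\rangle&\le\eta\|\zeta_u\|^2+\tfrac1{4\eta}\|z_u-z_{u-1}\|^2.
\end{aligned}$$

Combine these and take expectations. The coefficient of $\|z_u-z_{u-1}\|^2$ is nonpositive. So is that of $D_u$, since $2\alpha\eta\beta\le1-\alpha$. Hence
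$$\mathbb E\Delta(v_u)\le(1-\alpha)\Delta(w)+\tfrac\alpha{2\eta}\mathbb E\big[\|z_{u-1}-w_*\|^2-\|z_u-w_*\|^2\big]-\alpha\mathbb E\langle e,z_u-w_*\rangle.$$

We bound the last term by stability, in the spirit of the minibatch-prox analysis. Let $z_u^\circ$ be the iterates obtained from the same $k$ examples with $e$ replaced by zero. They are independent of $e$. Each update is a projected gradient step of size $\eta$ on a convex $\alpha\beta$-smooth function, so it is nonexpansive. Thus $\|z_u-z_u^\circ\|\le\eta k\|e\|$, and $-\mathbb E\langle e,z_u-w_*\rangle\le\eta k\,\mathbb E\|e\|^2$. Average over $u$ and use convexity. ∎

### A.2 Proof of Theorem 2

**Schedule.** Put $\tau=\lfloor R/9\rfloor$ and $N_1=\lfloor N/(16\tau)\rfloor\ge N/(32\tau)$. During the first $\lfloor N/2\rfloor$ ticks, machine 1 runs averaged SGD. It posts $w_0$ with $\mathbb E\Delta(w_0)\le2LB/\sqrt N$. We then run at most $4\tau$ epochs of $2N_1$ ticks each, using at most $R$ rounds in all.

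If $RS\le N$ or $R\ge m$, the leader uses $k=N_1$ fresh examples. Otherwise, each machine other than the first stores its first $k=\min\{S,\lfloor N/2\rfloor\}$ examples, and machine $t+1$ leads epoch $t$. In all cases $k\tau^2\gtrsim\min\{\Psi,n\}$.

**Smooth losses.** Set
$$\varepsilon=\frac{LB}{\sqrt n}+\frac{4\beta B^2}{k\tau^2},\qquad\gamma=\frac{B^2}{\varepsilon\tau^2}\le\frac k{4\beta},\qquad A_0=\frac{B\sqrt N}L.$$
Let $a_t=\min\{A_{t-1},\sqrt{\gamma A_{t-1}}\}$ and $A_t=A_{t-1}+a_t$. Start from $(w_0,0)$ and run epoch $t$ with $\alpha=a_t/A_t$ and $\eta=a_t/k$. These satisfy the conditions of Lemma 1. Stop at the first $T\ge0$ with $A_T\ge B^2/\varepsilon$.

Since $B^2/\varepsilon\le\sqrt mA_0$, at most $\tau$ epochs double $A_t$. Every other epoch increases $\sqrt{A_t}$ by at least $\sqrt\gamma/3$, and $\sqrt{B^2/\varepsilon}=\tau\sqrt\gamma$. So $T\le4\tau$.

Multiply Lemma 1 by $A_t$ and sum. As $a_t\le B^2/(\varepsilon\tau)$,
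$$\mathbb E\Delta(w_T)\le\frac{2B^2+B^2/2}{A_T}+\frac{L^2\sum_ta_t^2}{mN_1A_T}\le\frac52\varepsilon+\frac{32L^2B^2}{\varepsilon n}\le35\varepsilon.$$

**Lipschitz losses.** Replace each loss by its Moreau envelope with smoothness $\beta'=L\tau\sqrt k/B$. The envelope is convex and $L$-Lipschitz, and differs from the loss by at most $L^2/(2\beta')$. The preceding bound becomes $O(LB/\sqrt n+LB/(\tau\sqrt k))$. Use the better of the two versions.

**Precision.** Normalize $L=B=1$. Besides stored examples, a machine holds counters and $O(1)$ vectors of norm at most $n$. Round these to an $n^{-10}$-net, using a net inside $\Omega$ for the iterates. This takes $O(d\log n)$ bits. Within an epoch, nonexpansiveness and $\eta k\le\sqrt n$ show that the posted points move by $O(n^{-8})$. Lemma 1 holds for every starting pair and $A_t\le2\sqrt n$, so each summed inequality changes by $O(n^{-7})$. This is negligible, as is the analogous change in the SGD bound. ∎

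## Appendix B. Analysis of incompressible examples

We prove Lemma 3. Fix the protocol's randomness and the strings $\nu$ of all $n$ examples. These strings are distinct except with probability $n^22^{-q/2}$, and we assume that they are. Also fix the keys, activity bits and inactive entries of all other chains. Their entries are then known functions of $h$.

Example $x\in[n]$ is now a pair $X_x=(h_x,c_x)$. The *hidden state* is $\theta=(K_1,\dots,K_\Lambda,b)$, where $b$ contains all activity bits of our chain. The *opening* $o_x$ lists the active slots of example $x$ and their pairs $(\sigma,y)$ from (3). It is a function of $\theta$. Given $\theta$, the examples are independent, and $X_x$ has density

$$f_x(X_x\mid\theta)=\prod_{\text{active slots of }x}2^{2q}\,\mathbf 1[c=\mathrm{Ext}(h_x,\sigma)+y]\tag{5}$$

relative to the uniform law. Call this joint law $\mathbb P$. Under the *null law* $\mathbb P_0$, the state $\theta$ has the same prior, but the $X_x$ are uniform and independent of each other and of $\theta$.

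Let $Q=O(nTq+\Lambda n\log2n)$ be enough bits to write down together $\theta$, all $c_x$, a pair $(\sigma,y)$ for every slot, and all the index lists defined below. We have $\mathbb P\le2^Q\mathbb P_0$, and (2) gives $H\ge100Q$.

### B.1 An augmented protocol

Cut the execution into $2R$ *phases*. In each, every machine reads at most $s$ examples and then possibly takes part in a round. This is possible because $R+N/s\le2R$. Add a final phase $\Lambda$ with no examples.

We introduce a referee who knows $\theta$, and extend the board to a *record*. At the start of phase $t$, the record $G$ contains:

- the board, the keys $K_{<t}$, and the activity bits of all blocks before $t$;
- a set $\mathrm{Pub}$ of examples, with their values $X_x$ and openings $o_x$;
- for each machine $i$, the indices of a set $I_i$ of its earlier examples, disjoint from $\mathrm{Pub}$.

All these sets start empty, and nothing is erased from the record. Let $F_i$ be the examples that machine $i$ reads in this phase, and put $A_i=I_i\cup F_i$. Let $Z_i$ and $Z_i'$ be its states before and after the phase, and let $M_i$ be its possibly empty message.

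Machine $i$ selects the examples that its message and state make predictable. The rule is a form of presampling (Unruh, 2007; Göös et al., 2016). It maintains a *context*, initially $(t,i,G,M_i)$. A value $v$ is *heavy* for $x$ if
$$\mathbb P_0(h_x=v\mid\text{the selection passes through the current context})>2^{-H/2}.$$
While some unselected $x\in A_i$ has a heavy $h_x$, select the least such $x$ and append $(x,X_x)$ to the context. Call the resulting list $E_i$. Then append a separator and $Z_i'$, and continue in the same way. Call the second list $I_i'$. The conditional probabilities are well defined by induction on phases and selection steps. Both lists are functions of $(G,Z_i,X_{A_i})$.

Phase $t$ extends the record as follows.

1. If some $|\mathrm{Pub}\cup A_i|>6s$, stop with *overflow*. Otherwise, the referee stops with *dense* if, for some $i$ and $j\ge t$, the examples in $\mathrm{Pub}\cup A_i$ have altogether more than $g/4$ active slots in block $j$. If neither occurs, it posts "continue".
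2. The referee posts $K_t$ and all activity bits of block $t$. Call the resulting record $G^+$.
3. For each $i$ in turn: machine $i$ posts the indices $(E_i,I_i')$, the referee posts the openings of $E_i$, and machine $i$ posts $(M_i,X_{E_i})$.

Then each $E_i$ joins $\mathrm{Pub}$, and $I_i'$ replaces $I_i$. Phase $\Lambda$ consists of step 1 only.

Every post is a function of the earlier record and the poster's own input. So the inputs consistent with a record form a product set. Consequently, the machines' inputs are independent given the record under $\mathbb P_0$, and independent given the record and $\theta$ under $\mathbb P$.

**Lemma 7.** $\mathbb P(\text{overflow})\le m\Lambda n\,2^{-H/5}$.

*Proof.* Fix a machine $i$ and a phase, and suppose that $|\mathrm{Pub}\cup I_i'|=k$ at its end. Write down $\theta$, all $c_x$, all index lists, all messages so far, and $Z_i'$. For each of the $k$ examples, also write the rank of $h_x$ among the values that were heavy when it was selected. There are at most $2^{H/2}$ such values.

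Replaying the selections in order recovers these $k$ strings $h_x$. There are at most $2^{Q+(S+V)D+kH/2}$ descriptions. Each is correct with probability at most $2^{-kH}$, because the $h_x$ are independent and uniform under $\mathbb P$. For $k>5s$ the total is at most $2^{Q-sD/4}\le2^{-H/5}$. Sum over machines, phases and $k$, and use $|F_i|\le s$. ∎

Suppose step 1 has been passed. Let $O$ be the block-$t$ parts of the openings of $A_i$, and define

$$\begin{aligned}
Y_1&=(G,O,E_i,I_i'),&\mathcal I_1&=\emptyset,\\
Y_2&=(Y_1,M_i,X_{E_i}),&\mathcal I_2&=E_i,\\
Y_3&=(Y_2,Z_i',X_{I_i'}),&\mathcal I_3&=E_i\cup I_i'.
\end{aligned}$$

**Lemma 8.** *For each $k\in\{1,2,3\}$, each example $x$ and each function $\psi$,*
$$\mathbb P\big(x\in A_i\setminus\mathcal I_k,\ \psi(Y_k)=h_x\big)\le2^{3Q-H/2}.$$

*Proof.* Passing to $\mathbb P_0$ costs a factor $2^Q$. A union bound over $\theta$ and the index lists lets us treat these as constants inside $\psi$, at the cost of another factor $2^Q$. It remains to bound the resulting probability by $(n+3)2^{-H/2}$.

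For $k=2,3$, the guess is now a function of the context at which the corresponding selection ends. If it is correct and $x$ is unselected, the guessed value is not heavy. Each context therefore contributes at most $2^{-H/2}$ times the probability of passing through it. A run passes through at most $n+2$ contexts.

For $k=1$, the guess is a function of $G$. The case $x\in F_i$ contributes at most $2^{-H/2}$, since $x$ is unread when $G$ is formed. If $x\in I_i$, then in the previous phase $x$ was a candidate left out of the first list. The guess is a function of the context at which that list ended and of the other machines' inputs. Given the previous record, those inputs are independent of machine $i$'s input, so the guesser could sample them itself. The argument for $k=2$, applied to the previous phase, bounds this case. ∎

### B.2 Some auxiliary lemmas

A *view* is a random variable $W$ whose value specifies an event $\mathcal A_W$ containing $\theta$, and a set $\mathcal I_W$ of *raw* examples together with their values. In all our views, $\mathcal A_W$ is the set of hidden states consistent with the answers about $\theta$ that $W$ contains. These are the referee's posts and, where present, $O$. Define
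$$\pi_W(\theta)\ \propto\ \mathrm{prior}(\theta)\,\mathbf 1[\theta\in\mathcal A_W]\prod_{x\in\mathcal I_W}f_x(X_x\mid\theta).$$

A law of $(W,\theta)$ is *exact* if $\pi_W$ is the posterior of $\theta$. The *defect* of $W$ is the total variation distance between the law of $(W,\theta)$ and the exact law $\mathrm{law}(W)\otimes\pi_W$. A small defect says that the view reveals almost nothing beyond its answers and raw examples. When the augmented protocol stops, we replace $(W,\theta)$ by the stopping symbol, which contributes no defect.

By Bayes' rule, the following *elementary operations* preserve exactness:

- appending a randomized function of $W$, or stopping on the basis of $W$;
- querying a function of $\theta$ chosen from $W$, and shrinking $\mathcal A_W$ accordingly;
- adding fresh raw examples, drawn according to (5);
- removing $x$ from the raw set when $\mathcal A_W$ determines $o_x$;
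- discarding information while retaining $\mathcal A_W$ and the raw examples.

**Lemma 9.** *(a) If the law of $(W,\theta)$ is within $\delta$ of an exact law, any sequence of elementary operations produces a view of defect at most $2\delta$.*

*(b) Let $Y$ and $(Y,M)$ be views with the same event, no raw examples, and defects at most $\delta$. Suppose $W$ contains $Y$, and $M$ is independent of $W$ given $(\theta,Y)$. Then replacing $M$ by a draw from $\mathbb P(M\mid Y)$ changes the law of $(\theta,W,M)$ by at most $2\delta$.*

*Proof.* (a) Apply the operations to both laws. The results are within $\delta$, and one of them is exact. Their marginals on the view are also within $\delta$, so the triangle inequality applies.

(b) By conditional independence, the change equals the distance between $\mathrm{law}(\theta,Y,M)$ and $\mathrm{law}(\theta,Y)\otimes\mathbb P(M\mid Y)$. Both are within $\delta$ of $\mathrm{law}(Y,M)\otimes\pi_Y$. ∎

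The next lemma shows that unselected examples are effectively forgotten. Put $\epsilon=2nT\,2^{-q/4}$.

**Lemma 10.** *After step 1, let $W=(G,O,Z_i,X_{A_i})$ have raw set $A_i$ and defect $\delta$. Then $Y_k$, with the same event $\mathcal A$ and raw set $\mathcal I_k$, has defect at most $\delta+\epsilon$.*

*Proof.* Call a slot *deep* if it belongs to an example in $A_i$ and to a block after $t$. We claim that, under the prior conditioned on $\mathcal A$ and $b$, the pairs $(\sigma,y)$ of the active deep slots are independent and uniform.

Fix $b$ consistent with $\mathcal A$. For $j\ge t$, the active slots of $\mathrm{Pub}\cup A_i$ use at most $g/4$ shares of $K_j$. They use at most $3g/4$ further values of $K_j$, as seeds and pads in block $j+1$. The latter are taken at distinct points, since the strings $\nu$ are distinct. Any $g$ values of a uniform key at distinct points are independent and uniform.

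Hence, given $K_{<t}$ and all the used shares, the pairs $(\sigma,y)$ of $\mathrm{Pub}\cup A_i$ in blocks after $t$ are independent and uniform. Given $b$, the event $\mathcal A$ depends only on $K_{<t}$, the used shares of $K_t$, and the pairs belonging to $\mathrm{Pub}$. Since $A_i$ is disjoint from $\mathrm{Pub}$, the claim follows.

For $x\in A_i$, the factors of (5) from blocks up to $t$ are constant on $\mathcal A$. By the claim, the product of the remaining factors has mean one for every $b$. So, for any raw set $\mathcal I\subseteq A_i$, we can sample from $\pi$ as follows.

1. Draw $b$ from the prior given $\mathcal A$, and draw independent uniform seeds.
2. For each active deep slot, put $y=c-\mathrm{Ext}(h_x,\sigma)$ if its example $x$ lies in $\mathcal I$. Otherwise draw $y$ uniformly.
3. Draw $\theta$ from the prior given $\mathcal A$, $b$ and the pairs of the active deep slots.

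At cost $\delta$, replace the true law by $\mathrm{law}(W)\otimes\pi_W$. This keeps the law of $W$, so Lemma 8 still applies. We now pass from $\mathcal I=A_i$ to $\mathcal I=\mathcal I_k$, treating the $nT$ slots one at a time.

Fix a slot of example $x$. Let $\mathcal E$ be the event that it is active and deep and that $x\notin\mathcal I_k$. Let $\Xi$ consist of $Y_k$, $b$, this slot's entry $c$, and the pairs drawn for the other slots. It determines $\mathcal E$. This slot's seed is uniform and independent of $(h_x,\Xi)$. Since $\Xi$ adds at most $Q$ bits to $Y_k$, Lemma 8 gives
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\max_v\Pr(h_x=v\mid\Xi)\Big]\le2^{4Q-H/2}\le2^{-H/3}.$$

By Markov's inequality, the probability that $\mathcal E$ holds and $h_x$ has conditional min-entropy below $H/4$ is at most $2^{-H/12}\le2^{-q/4}$. By the extractor property, making this $y$ uniform on $\mathcal E$ changes the law of $(\Xi,\sigma,y)$ by at most $2\cdot2^{-q/4}$. After all $nT$ replacements, $(Y_k,\theta)$ has law $\mathrm{law}(Y_k)\otimes\pi_{Y_k}$. ∎

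### B.3 Proof of Lemma 3

**Bounding the defects.** Let $\delta_t$ be the largest defect, over $i$, of the view $W_i=(G,Z_i,X_{I_i})$ with raw set $I_i$ at the start of phase $t$. We have $\delta_1=0$.

Performing step 1, reading $F_i$ and querying $O$ are elementary. By Lemmas 9(a) and 10, each $Y_k$ has defect at most $2\delta_t+\epsilon$. Now query the data of step 2, which subsume $O$. For $k=2,3$, also query the openings $o_{E_i}$ and remove $E_i$ from the raw set. Discarding information as needed, we find that the following views have defect at most $\delta'=4\delta_t+2\epsilon$:

1. $G^+$ and $(G^+,E_i,I_i')$, with no raw examples;
2. $(G^+,E_i,I_i',o_{E_i})$ and its extension by $(M_i,X_{E_i})$, with no raw examples;
3. the further extension by $(Z_i',X_{I_i'})$, with raw set $I_i'$.

The machines' inputs are independent given $(\theta,G^+)$. Apply Lemma 9(b) to the two views in item 1, and then to the two in item 2. Each of a machine's two posts can be drawn from the record alone, with error at most $2\delta'$. This remains true in the presence of any data from the other machines.

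Fix $i$ and start from its view in item 3. Append the other machines' posts and the associated openings, which gives the next $W_i$. Replacing those posts by their simulations changes the law by at most $4m\delta'$, and makes every step elementary. By Lemma 9(a) and its proof, $\delta_{t+1}\le2(\delta'+4m\delta')\le10m\delta'$. Therefore
$$\delta_t+\epsilon\le(40m)^{t-1}\epsilon.$$

**An ideal process.** Now replace all machine posts, in all phases, by their simulations. On records that are impossible under $\mathbb P$, use empty lists and fixed messages. This changes the joint law of $\theta$ and the final record, or the stopping symbol, by at most
$$\sum_{t\le2R}16m(\delta_t+\epsilon)\le(40m)^\Lambda\epsilon.$$
In the resulting process, $\theta$ is accessed only through the referee.

To bound the probability of *dense*, consider a copy in which the referee never makes this stop. The two processes agree until the first failed density check. Fix $t$, $i$ and $j\ge t$. Before phase $t$, the copy reads activity bits of block $j$ only through openings. Each opened example is chosen before its bits are read, and $A_i$ is determined by the record. Unless there is overflow, the count checked in step 1 is thus at most a sum of $6sg$ independent Bernoulli$(p)$ variables. This sum has mean $g/25$, so it exceeds $g/4$ with probability at most $(4e/25)^{g/4}\le2^{-g/4}$. Hence *dense* has probability at most $m\Lambda^22^{-g/4}$.

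If the ideal process does not stop, the posterior of $\theta$ is the prior conditioned on the referee's answers. By the final check, these answers involve at most $g/4$ shares of $K_\Lambda$. Some share is therefore still uniform. A list of $2^{q/4}$ keys contains $K_\Lambda$ with probability at most $2^{-3q/4}$.

**Conclusion.** The probability in Lemma 3 is at most
$$m\Lambda^22^{-g/4}+n^22^{-q/2}+m\Lambda n2^{-H/5}+2nT(40m)^\Lambda2^{-q/4}+2^{-3q/4}.$$
The choice of $g$ makes the first term at most $1/(1024T)$. The choice of $q$, together with $H\ge100q$, gives the same bound for the sum of the others. ∎

## Appendix C. Analysis of the hard loss

### C.1 Proof of Lemma 4

The second term of (4) is the Moreau envelope of a convex $\lambda$-Lipschitz function. It is convex, $\lambda$-Lipschitz and $\beta$-smooth. It lies between $\lambda\operatorname{dist}(w,\mathcal C_\xi)-\lambda^2/(2\beta)$ and $\lambda\operatorname{dist}(w,\mathcal C_\xi)$. Since $\mathbb Ek=T$, we have $\mu\le\lambda$, so the loss is $L$-Lipschitz.

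Because $J(T+1)r\tau\le1$, any signed sum of $a$ distinct true vectors has squared norm at most $2a$. In particular, $w^\circ=r\sum_{v\text{ true}}U_v$ lies in $\Omega$. For every node $v$, the product $\langle w^\circ,U_v\rangle$ is within $\tau/2$ of $r\,\mathbf 1[v\text{ is true}]$. Thus $w^\circ\in\mathcal C_\xi$ unless an edge leads from a true node to a node that is not true. That has probability at most $JT2^{-q}$. Since $0\in\mathcal C_\xi$,

$$\phi(w^\circ)\le-\mu(r-\tau/2)+\lambda JT2^{-q}.\tag{6}$$

Now fix $w$. For each of the $JT$ true edges $e=(v\to v')$, put $\omega_e=\langle w,U_v-U_{v'}\rangle-\tau$. Their mean telescopes to
$$\bar\omega=\langle w,\bar U_{\rm start}-\bar U_{\rm end}\rangle/T-\tau.$$
If $k$ slots are active, the sum of their vectors $U_v-U_{v'}$ has norm at most $2\sqrt k$. Comparing $w$ with its projection onto $\mathcal C_\xi$ gives
$$\sum_{e\text{ active}}\omega_e\le2\sqrt k\,\operatorname{dist}(w,\mathcal C_\xi).$$
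Given $k$, the left side has mean $k\bar\omega$. So $\lambda\,\mathbb E\operatorname{dist}(w,\mathcal C_\xi)\ge\mu T\bar\omega$, and
$$\phi(w)\ge-\mu\langle w,\bar U_{\rm end}\rangle-\mu T\tau-\lambda^2/(2\beta).$$
Subtract (6) and use $(T+1)\tau\le r/64$. ∎

### C.2 Proof of Theorem 5

Draw the keys uniformly. Call a node *marked* if $\langle\hat w,U_v\rangle>r/8$. If $a$ nodes are marked, then $(ar/8)^2\le a+a^2r\tau$. This gives $a\le128/r^2\le2^{q/4}$. By Lemma 3, each true end node is marked with probability at most $1/(512T)$.

If $a'$ true end nodes are marked, their inner products with $\hat w$ sum to at most $\sqrt{2a'}$. Therefore
$$\mathbb E\langle\hat w,\bar U_{\rm end}\rangle\le\frac r8+\frac1J\sqrt{\frac{2J}{512T}}\le\frac r4.$$

Hölder's inequality gives $\mathbb E\sqrt k\ge(\mathbb Ek)^{3/2}/(\mathbb Ek^2)^{1/2}\ge\sqrt{T/2}$. Hence $\mu r\ge\lambda\gamma$, where $\gamma=1/(6T\sqrt J)$. Also $JT2^{-q}\le\gamma/8$. Lemma 4, with $\lambda=\min\{L,\beta\gamma\}/2$, now yields
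$$\mathbb E\Delta(\hat w)\ge\frac{\lambda\gamma}2-\frac{\lambda^2}{2\beta}\ge\frac18\min\{L\gamma,\beta\gamma^2\}.$$
Some fixed choice of keys satisfies the same bound. Finally, $\gamma\asymp1/(\sqrt s\,R\log2mR)$, and undoing the rescaling replaces $(L,\beta)$ by $(LB,\beta B^2)$. ∎

### C.3 Proof of Corollary 6

For the upper bound, apply Theorem 2 with $\lfloor S/2\rfloor$ stored examples. A value of $R$ of the stated order gives $\Psi\ge\kappa$. It is $O(m)$, and hence at most $N/2$.

For the lower bound we may assume $R\le m$, since $\kappa/N\le m$. The traffic is then at most $Vd$ with $V=CmR\log n\le N/R$. So (2) holds and $sR^2\le3(R^2S+RN)$. By Theorem 5, excess risk $O(LB/\sqrt n)$ requires $R^2S+RN\gtrsim\kappa/\log^22m$. One of the two summands is at least half of the total, which gives the claim. ∎
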